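# Adam Obeys the Convex Learning-Rate Schedule Bound, up to Explicit Corrections, on a Class of Non-Convex Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Schaipp et al. (2025) observed that a last-iterate bound for SGD on convex problems predicts how learning-rate schedules behave when non-convex models are trained with Adam(W). We prove a version of this bound for Adam itself, with arbitrary fixed $\beta_1,\beta_2\in[0,1)$ and $\epsilon>0$.

The objective is a convex loss of a nonlinear model whose Jacobian is Lipschitz and uniformly of full row rank. We assume bounded Lipschitz stochastic gradients, an initial sublevel set within bounded distance of the minimizers, and an upper limit on the peak learning rate. For any schedule shape, the final error is then at most a dimension-free multiple of the convex bound plus two corrections. One is cubic in the learning rate. The other vanishes when the gradient noise is symmetric, in which case the wsd and cosine schedules give the global rate $O(\sqrt{\log T/T})$.

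For SGD, the bound holds without smoothness of the loss and without the second correction. In that non-smooth setting, we show that no schedule has a better worst-case rate.

## 1 Introduction

The final loss of a large training run depends strongly on its learning-rate schedule. Schaipp et al. (2025) found that much of this dependence is described by a bound of Defazio et al. (2023) for SGD on convex functions. They identified two gaps between this theory and their experiments: the optimizer is Adam rather than SGD, and the objective is not convex.

The two gaps have a common cause. The convex proof telescopes a squared distance, which requires a fixed metric. A nonlinear model changes the metric through its tangent kernel. Adam changes it through a preconditioner that, for fixed $\beta_2$, keeps fluctuating however small the learning rate is.

**Summary and contributions.** We treat both gaps together, for convex losses of nondegenerate smooth models.

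1. Under (A1)–(A3) below and a limit on the peak learning rate, Adam satisfies the convex bound up to a constant factor and two explicit terms (Theorem 3.1). The algorithm includes momentum and bias correction, and $\beta_2$ does not depend on the horizon.
2. The proof rests on a last-iterate theorem for general stochastic processes (Theorem 3.3). It also covers SGD with non-smooth losses.
3. For SGD with non-smooth losses, the logarithm in the resulting rate is necessary for every schedule (Theorem 4.1).

**Setup.** We consider
$$\min_{x\in\mathbb R^d}f(x),\qquad f(x)=h(\varphi(x)),$$
where $\varphi:\mathbb R^d\to\mathbb R^m$ is the model and $h$ is the loss. The starting point $x_1$ is deterministic. Given i.i.d. samples $s_t$ and stochastic gradients $g_t=g(x_t,s_t)$, Adam computes, coordinatewise,
$$m_t=\frac{\sum_{j=0}^{t-1}\beta_1^jg_{t-j}}{\sum_{j=0}^{t-1}\beta_1^j},\qquad v_t=\frac{\sum_{j=0}^{t-1}\beta_2^jg_{t-j}^2}{\sum_{j=0}^{t-1}\beta_2^j},\qquad x_{t+1}=x_t-\gamma\eta_t\frac{m_t}{1+\sqrt{v_t}/\epsilon}.\tag{1}$$
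This is the bias-corrected method of Kingma & Ba (2015) with learning rate $\epsilon\gamma\eta_t$. The base learning rate $\gamma>0$ and the schedule $\eta_1,\dots,\eta_T>0$ are deterministic.

**Cosine and wsd schedules.** The cosine schedule is $\eta_t=\frac12(1+\cos\frac{(t-1)\pi}{T})$. The wsd schedule is $\eta_t=\min\{1,\frac{T+1-t}{T+1-T_0}\}$, and $T_0=1$ gives linear decay.

**Notation.** Norms are Euclidean or operator norms, and $\mathbb E_t$ conditions on the history $\mathcal F_t$ before step $t$. We write
$$\alpha_t=\gamma\eta_t,\qquad S=\sum_{t=1}^T\alpha_t,\qquad r_t=\sum_{j=t}^T\alpha_j,\qquad \Lambda=1+\Big\lceil\log_2\frac{S}{\min_t\alpha_t}\Big\rceil .$$
For wsd and cosine, $\Lambda=O(\log T)$. Given a distance $D$ and gradient bounds $G_t$, the *convex bound* is
$$\Omega_T=\frac{D^2}{2S}+\frac12\sum_{t=1}^{T-1}\frac{\alpha_t^2G_t^2}{r_{t+1}}+\frac{\alpha_TG_T^2}{2}.\tag{2}$$
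This equals the expression $\mathcal T_1/\gamma+\gamma\mathcal T_2$ of Schaipp et al. To see it, substitute $\alpha_k/(r_kr_{k+1})=1/r_{k+1}-1/r_k$ in their double sum and exchange the order of summation.

## 2 Related Work

**Learning-rate schedules.** Schaipp et al. (2025) extend (2) to mirror descent. Graldi et al. (2026) extend it to geodesically convex losses on a spherical cap. Bu et al. (2026) use it to derive scaling laws for deep learning. The guarantees in these works assume convexity in the geometry used by the update.

**Convergence of Adam.** With fixed $\beta_1,\beta_2$, Adam can fail on stochastic convex problems (Reddi et al., 2018). Standard positive results concern stationarity. They either send $\beta_2$ to one with the horizon (Défossez et al., 2022) or, for general noise, reach only a neighborhood (Zhang et al., 2022).

Closest to our treatment of Adam are Dereich & Jentzen (2024), who introduce its averaged vector field and prove rates toward attracting zeros of that field. Dereich et al. (2025) show, for a class of quadratic problems, that symmetry of the data decides whether Adam finds the minimizer. We use their vector field and the role of symmetry, which also appears in analyses of sign descent (Bernstein et al., 2019). We assume no strong convexity. We know of no earlier bound of the form in Theorem 3.1, even for convex $f$.

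**Hidden convexity.** Fatkhullin et al. (2024) prove $\tilde O(\varepsilon^{-3})$ complexity for SGD on reparametrized convex problems, without requiring a smooth reparametrization. Convex rates hold when the induced metric is a Hessian (Barakat et al., 2026, improving Ghai et al., 2022). For smooth invertible maps, Tyurin et al. (2026) report $O(\varepsilon^{-2}\log^3(1/\varepsilon))$ for an epoch-based method, assuming only second moments. We require neither a Hessian metric nor invertibility.

**Proof techniques.** We borrow the following tools.

- Dyadic estimates for Riemann sums (Young, 1936; Gubinelli, 2004).
- The Snell envelope (Snell, 1952).
- Moreau envelopes as potentials (Davis & Drusvyatskiy, 2019).
- Correctors for fast variables in stochastic approximation (Benveniste et al., 1990).

The lower bound combines maxima of affine functions, as in Harvey et al. (2019), with the logarithmic growth of triangular truncation (Kwapień & Pełczyński, 1970).

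## 3 Convergence Results

We replace convexity of $f$ by two assumptions.

**(A1)** The loss $h:\mathbb R^m\to\mathbb R$ is convex. For some $\mu>0$ and $L\ge0$, the Jacobian $\nabla\varphi(x)\in\mathbb R^{m\times d}$ satisfies, for all $x,y$,
$$\nabla\varphi(x)\nabla\varphi(x)^\top\succeq\mu^2I,\qquad\|\nabla\varphi(x)-\nabla\varphi(y)\|\le\mu L\|x-y\|.$$

**(A2)** The function $f$ is $G$-Lipschitz and $h$ attains its minimum $f_\star$. There are $A\ge f(x_1)$ and $D>0$ such that $h(y)\le A$ implies $\operatorname{dist}(y,\arg\min h)\le\mu D$.

Under (A1) the map $\varphi$ is onto (Lemma A.1), so $f_\star=\min f$. We set $\partial f(x)=\nabla\varphi(x)^\top\partial h(\varphi(x))$. The product $LD$ need not be small, so the tangent kernel may change substantially during training.

### 3.1 Bound for Adam

**(A3)** The function $f$ is differentiable and $\mathbb E\,g(x,s)=\nabla f(x)$. For every $s$, the map $g(\cdot,s)$ is $M$-Lipschitz and has norm at most $G$, where $M,G>0$.

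Let $\xi(x)=g(x,s)-\nabla f(x)$, and let $\mathcal W_1$ be the Wasserstein distance between real random variables. We measure the asymmetry of the noise by
$$\varsigma=\sup_x\ \min\Big\{\Big(\sum_{i=1}^d\mathcal W_1\big(\xi_i(x),-\xi_i(x)\big)^2\Big)^{1/2},\ \frac{2\sqrt{1-\beta_2}}{\epsilon}\,\mathbb E\|\xi(x)\|^2\Big\}.$$
Thus $\varsigma=0$ if each noise coordinate has a symmetric law. The coordinates may be dependent, and their laws may vary with $x$.

**Theorem 3.1.** *Assume (A1)–(A3). Let $\beta_1,\beta_2\in[0,1)$ and $\epsilon>0$. Put $\beta=\max\{\beta_1,\beta_2\}$ and $N=\lceil4\Lambda/(1-\beta)\rceil$, and suppose*
$$\max_t\alpha_t\le\min\Big\{\frac1{MN^2},\ \frac{A-f(x_1)}{2NG^2}\Big\}.\tag{3}$$
*Let $G_t=G\max\{\eta_j/\eta_t:t\le j\le\min(t+N,T)\}$, which equals $G$ for non-increasing schedules. Then the iterates (1) satisfy*
$$\mathbb E f(x_T)-f_\star\le C\Big[\Omega_T+\Big(L+\frac MG\Big)^2\Lambda^2\sum_{t=1}^T\alpha_t^3G_t^4+\varsigma^2\sum_{t=1}^T\alpha_t\Big],$$
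*where $C$ depends only on $\beta_1$, $\beta_2$ and $G/\epsilon$.*

The proof is in Appendix C. The curvature $L$ and the smoothness $M$ enter the bound only through the cubic term. Some dependence on asymmetry is unavoidable, in view of the non-convergence results in Section 2.

### 3.2 Rates for cosine and wsd

**Corollary 3.2.** *Assume (A1)–(A3) with $A>f(x_1)$, and fix $\beta_1,\beta_2,\epsilon$. Use cosine, or wsd with a fixed positive cooldown fraction. With $\gamma=\min\{(T\log T)^{-1/2},(\varsigma T)^{-1}\}$, Adam satisfies*
$$\mathbb E f(x_T)-f_\star=O\big(\sqrt{\log T/T}+\varsigma\big)\qquad(T\to\infty).$$

*Proof.* We have $\eta_t\asymp((T+1-t)/T)^p$, with $p=1$ for wsd and $p=2$ for cosine. Hence $S\asymp\gamma T$ and $\alpha_t^2/r_{t+1}\asymp\gamma(T-t)^{p-1}/T^p$. Condition (3) holds for large $T$. Theorem 3.1 gives $O(1/(\gamma T)+\gamma+\gamma^3T\log^2T+\varsigma^2\gamma T)$, and we insert $\gamma$. ∎

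> **Takeaway:** Under (A1)–(A3) and symmetric noise, Adam with fixed $\beta_1,\beta_2,\epsilon$ reaches the global minimum value at the convex rate, up to $\sqrt{\log T}$.

### 3.3 Bound for General Processes

Let $H(x)$ be symmetric matrices with
$$I\preceq H(x)\preceq\kappa I,\qquad\|H(x)-H(y)\|\le\kappa L\|x-y\|,$$
and write $\|v\|_x^2=\langle v,H(x)v\rangle$.

**Theorem 3.3.** *Assume (A1)–(A2). Let $b\ge0$ and $G_t\ge\max\{G,b\}$ be deterministic. Let $(z_t)$ be an adapted process with $z_1$ deterministic and $f(z_1)\le A$. Suppose that for each $t<T$ there is an $\mathcal F_t$-measurable $p_t\in\partial f(z_t)$ such that, almost surely,*
$$\|z_{t+1}-z_t\|_{z_t}\le\alpha_tG_t,\qquad\big\|H(z_t)\,\mathbb E_t[z_{t+1}-z_t]+\alpha_tp_t\big\|\le\alpha_tb+L\Lambda\alpha_t^2G_t^2.\tag{4}$$
*Then, with an absolute constant $C$,*
$$\mathbb E f(z_T)-f_\star\le C\kappa^2\Big[\Omega_T+L^2\Lambda^2\sum_{t=1}^T\alpha_t^3G_t^4+b^2S\Big].$$

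The proof is in Appendix B. It treats the error caused by the changing metric as a line integral along the trajectory. We bound this integral by the squared increments of the trajectory on $\Lambda$ time scales, and we bound each scale by the finer ones. On balls of radius about $1/(\kappa L\Lambda)$, this recovers the basic inequality of the convex analysis. Integrating over sublevel sets makes the estimate global.

Taking $H=I$ and $b=0$ gives a result for SGD.

**Corollary 3.4.** *Assume (A1)–(A2). Let $x_{t+1}=x_t-\alpha_tg_t$ with $\mathbb E_tg_t\in\partial f(x_t)$ and $\|g_t\|\le G$. For every schedule and every $\gamma$, with $G_t=G$,*
$$\mathbb E f(x_T)-f_\star\le C\Big[\Omega_T+L^2G^4\Lambda^2\sum_{t=1}^T\alpha_t^3\Big].$$

As in Corollary 3.2, tuned wsd and cosine give the rate $O(\sqrt{\log T/T})$.

## 4 Lower Bounds and Convexity

On convex problems, cooldown removes the logarithm from the rate. In the setting of Corollary 3.4, it cannot.

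**Theorem 4.1.** *There are absolute constants $c,C>0$ such that the following holds for all sufficiently large $T$ and all $\alpha_1,\dots,\alpha_T>0$. There are a problem and stochastic subgradients as in Corollary 3.4, with $L,G,D\le C$, for which*
$$\mathbb E f(x_T)-f_\star\ge c\sqrt{\log T/T}.$$
*The dimension may depend on $T$, and the choice of stochastic subgradient may depend on $t$.*

Consequently, the factor $\Lambda^2$ in Corollary 3.4 cannot be replaced by $o(\Lambda^2)$. In the main example (Appendix D), SGD circles inside a twisted valley, and the twist turns this rotation into uphill motion.

## 5 Applications

**Convex problems.** The choice $\varphi(x)=x$ gives $L=0$. Theorem 3.1 therefore covers Adam on convex problems satisfying (A2)–(A3).

**Two-layer networks.** Let $\varphi_i(W)=\sum_jc_j\sigma(\langle w_j,a_i\rangle)$, with fixed $c\ne0$ and linearly independent inputs $a_i$. Suppose $\sigma'$ lies between two positive constants and $\sigma''$ is bounded, as in Oymak & Soltanolkotabi (2019). Let $K$ be the Gram matrix of the inputs and $\Sigma_j=\operatorname{diag}_i\sigma'(\langle w_j,a_i\rangle)$. Then
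$$\nabla\varphi\nabla\varphi^\top=\sum_jc_j^2\,\Sigma_jK\Sigma_j\succeq\|c\|^2(\inf\sigma')^2\lambda_{\min}(K)\,I.$$
With the Huber loss and uniformly sampled examples, (A1)–(A3) hold at every width and from every initialization.

**Mini-batches.** Averaging $n$ independent gradients preserves (A3) and gives $\varsigma\le2G^2/(\epsilon n)$. The residual term in Corollary 3.2 is therefore $O(1/n)$, without any symmetry assumption.

## 6 Limitations

Assumption (A1) is global, and we do not claim that transformers satisfy it. We do not treat weight decay. The constant in Theorem 3.1 grows with $G/\epsilon$ and $1/(1-\beta)$, and it is not numerically useful at default hyperparameters.

The cubic term is not always negligible. For wsd and cosine at the learning rate minimizing $\Omega_T$, it has order $((L+M/G)D\log T)^2\,\Omega_T$.

Finally, an upper bound does not show that actual loss curves have the shape of $\Omega_T$. Theorem 4.1 concerns non-smooth SGD, so whether the logarithm is needed for Adam under (A3) remains open.

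## 7 Conclusion

The convex schedule bound does not require a convex objective or a fixed metric. For convex losses of nondegenerate smooth models, and under the stated regularity conditions, it controls the last iterates of SGD and Adam up to explicit corrections. Models with degenerate tangent kernels are the natural next case.

# Appendix

Appendix A contains auxiliary lemmas. Appendices B, C and D prove Theorems 3.3, 3.1 and 4.1, respectively.

## A Auxiliary Lemmas

In Appendices A and B we work under the hypotheses of Theorem 3.3 and normalize $f_\star=0$. We may assume $L>0$, since the case $L=0$ follows by a limit.

We append one step $z_{T+1}=z_T-\alpha_TH(z_T)^{-1}p_T$ with $p_T\in\partial f(z_T)$. Elements of $\partial f$ are Fréchet subgradients of a $G$-Lipschitz function, so $\|p_T\|\le G$. Hence (4) also holds for $t=T$.

Set
$$R=\frac1{48\kappa L\Lambda},\qquad\theta=\frac1{4\Lambda},\qquad\nu_t=2\alpha_t^2G_t^2.$$
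Write $J_x=\nabla\varphi(x)$ and $J_x^+=J_x^\top(J_xJ_x^\top)^{-1}$, and define
$$n_u(x)=\varphi(x)-\varphi(u)-J_x(x-u),\qquad\omega_u(x)=x-u+J_x^+n_u(x),$$
$$e_u(x)=H(x)\omega_u(x)-H(u)(x-u).$$

**Lemma A.1.**

*(a) For all $x\in\mathbb R^d$ and $y\in\mathbb R^m$, there is $u$ with $\varphi(u)=\varphi(x)+y$ and $\|u-x\|\le\|y\|/\mu$.*

*(b) If $p\in\partial f(x)$, then $f(x)-f(u)\le\langle p,\omega_u(x)\rangle$ for all $u$.*

*(c) We have $e_u(u)=0$. On the ball $\|x-u\|\le2R$, the map $e_u$ is $\theta$-Lipschitz and $\|\omega_u(x)\|\le2\|x-u\|$.*

*Proof.* We have $\|J_x^+\|\le1/\mu$. The identity
$$J_y^+-J_x^+=-J_y^+(J_y-J_x)J_x^++(I-J_y^+J_y)(J_y-J_x)^\top(J_xJ_x^\top)^{-1}$$
shows that $x\mapsto J_x^+$ is $(2L/\mu)$-Lipschitz.

For (a), follow the differential equation $\dot u=J_u^+y$ from $x$ for unit time. For (b), use $J_x\omega_u(x)=\varphi(x)-\varphi(u)$ and convexity of $h$.

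For (c), let $\rho=2R$, so that $L\rho\le1$. Taylor's formula gives $\|n_u(x)\|\le\mu L\|x-u\|^2/2$, which proves the bound on $\omega_u$. Next,
$$n_u(x)-n_u(y)=\big[\varphi(x)-\varphi(y)-J_y(x-y)\big]-(J_x-J_y)(x-u),$$
so $n_u$ is $2\mu L\rho$-Lipschitz on the ball. Hence $J_x^+n_u(x)$ has Lipschitz constant at most $2L\rho+L^2\rho^2\le3L\rho$. Finally,
$$e_u(x)=(H(x)-H(u))(x-u)+H(x)J_x^+n_u(x)$$
has Lipschitz constant at most $2\kappa L\rho+3\kappa L\rho+\kappa L^2\rho^2/2\le6\kappa L\rho=\theta$. ∎

**Lemma A.2.** *Let $w$ be $\mathcal F_t$-measurable and $d_t=z_{t+1}-z_t$. On the event $\|z_t-w\|\le2R$,*
$$\mathbb E_t\big[\|z_{t+1}-w\|_w^2-\|z_t-w\|_w^2+2\langle e_w(z_t),d_t\rangle\big]\le2\alpha_t\big[f(w)-f(z_t)+2b\|z_t-w\|\big]+\tfrac54\alpha_t^2G_t^2.$$

*Proof.* The expression inside $\mathbb E_t$ equals $2\langle\omega_w(z_t),H(z_t)d_t\rangle+\|d_t\|_w^2$. By (4) and Lemma A.1, the first term has conditional mean at most
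$$2\alpha_t\big[f(w)-f(z_t)+2b\|z_t-w\|\big]+8RL\Lambda\alpha_t^2G_t^2.$$
The second term is at most $(1+2\kappa LR)\alpha_t^2G_t^2$. Finally, $8RL\Lambda+2\kappa LR\le1/4$. ∎

## B Proof of Theorem 3.3

### B.1 A local inequality

**Lemma B.1.** *Fix $u\in\mathbb R^d$ and $k\le T+1$. Let $\sigma\in[k,T+1]$ be a stopping time such that $\|z_t-u\|\le R$ and $f(z_t)\ge f(u)$ for $k\le t<\sigma$. Put*
$$\pi_t^u=\alpha_t(f(z_t)-f(u))-8\alpha_tb\|z_t-u\|-\nu_t.$$
*Then*
$$\mathbb E_k\Big[\|z_\sigma-u\|^2+\sum_{k\le t<\sigma}\pi_t^u\Big]\le2\|z_k-u\|_u^2.$$

*Proof.* Expectations are conditional on $\mathcal F_k$, and sums over steps are restricted to $k\le t<\sigma$. Define
$$Y_0=\|z_k-u\|_u^2+\tfrac54\mathbb E\sum_t\alpha_t^2G_t^2,\qquad Y_1=\mathbb E\sum_t\alpha_t(f(z_t)-f(u)),\qquad Y_2=2b\,\mathbb E\sum_t\alpha_t\|z_t-u\|.$$

*Step 1: a dyadic grid.* Let $\tau_t=\sum_{j=k}^{t-1}\alpha_j$. Define a path by $y(\tau)=u$ for $\tau<0$, by $y(\tau)=z_{t\wedge\sigma}$ on $[\tau_t,\tau_{t+1})$, and by $y(\tau)=z_\sigma$ for $\tau\ge\tau_{T+1}$. Let
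$$F(\tau)=f(y(\tau))-f(u)+2b\|y(\tau)-u\|\quad\text{on }[0,\tau_\sigma),$$
and $F=0$ elsewhere. Then $F\ge0$ and $\mathbb E\int F=Y_1+Y_2$.

Fix $s\in(0,S)$. Bisect the root interval $(s-S,s+S]$ repeatedly, down to depth $\Lambda$. The leaves have length at most $\min_t\alpha_t$, so each contains at most one jump of $y$.

For an interval $I=(a,a']$ of this tree, put $\delta_I=y(a')-y(a)$. Write $t\sim I$ if $\tau_{t+1}\in I$. The *anchor* $w=y(a)$ is $\mathcal F_t$-measurable for every $t\sim I$.

*Step 2: the line integral.* We claim that, pathwise,
$$2\Big|\sum_{t\sim I}\langle e_w(z_t),d_t\rangle\Big|\le\theta\sum_{I'\subsetneq I}\|\delta_{I'}\|^2,\tag{5}$$
where $I'$ ranges over the descendants of $I$.

For $I'\subseteq I$ with left endpoint $c$, let $\Xi(I')=\langle e_w(y(c)),\delta_{I'}\rangle$. Then $\Xi(I)=0$. The sum of $\Xi$ over the leaves below $I$ is the sum on the left of (5). Indeed, if $I$ contains the initial jump at time $0$, then $w=u$ and that jump contributes zero.

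Splitting $I'$ at its midpoint $c'$ into $I^-$ and $I^+$ gives
$$\Xi(I^-)+\Xi(I^+)-\Xi(I')=\langle e_w(y(c'))-e_w(y(c)),\delta_{I^+}\rangle.$$
If $\delta_{I^+}\ne0$, then $c'<\tau_\sigma$. In that case $w$, $y(c)$ and $y(c')$ all lie within $R$ of $u$. By Lemma A.1(c), the right side is at most $\frac\theta2(\|\delta_{I^-}\|^2+\|\delta_{I^+}\|^2)$ in absolute value. Summing over all splits proves (5).

*Step 3: one interval.* Sum Lemma A.2 over $t\sim I$ and apply (5):
$$\begin{aligned}\mathbb E\|\delta_I\|^2\le{}&\mathbf 1_{0\in I}\|z_k-u\|_u^2+\tfrac54\mathbb E\sum_{t\sim I}\alpha_t^2G_t^2+\theta\sum_{I'\subsetneq I}\mathbb E\|\delta_{I'}\|^2\\&+2\,\mathbb E\sum_{t\sim I}\alpha_t\big[f(w)-f(z_t)+2b\|z_t-w\|\big].\end{aligned}\tag{6}$$
Each bracket is at most $F(a)+2b\|z_t-u\|$. If $a<0$, then $F(a)=0$. If $a\ge0$, the first step $t\sim I$ has $z_t=w$, so its bracket vanishes, and the remaining step sizes sum to at most $|I|$. In both cases, the last sum in (6) is at most
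$$|I|F(a)+2b\sum_{t\sim I}\alpha_t\|z_t-u\|.$$

*Step 4: all scales.* Let $V_j$ be the sum of $\mathbb E\|\delta_I\|^2$ over intervals of depth $j$, averaged over $s$ uniform on $(0,S)$. For $j\ge1$ the mesh size divides $S$, so the grid is uniformly shifted. The average of $\sum_I|I|F(a)$ is therefore $\int F$. Thus
$$V_j\le Y+\theta\sum_{i>j}V_i\quad(1\le j\le\Lambda),\qquad Y:=Y_0+2Y_1+4Y_2.$$
Backward induction gives $V_j\le(1+\theta)^{\Lambda-j}Y$. Hence $\theta\sum_{j\ge1}V_j\le(e^{1/4}-1)Y\le Y/3$.

At the root, $w=u$ and $\delta_I=z_\sigma-u$. Averaging (6) over $s$ gives
$$\mathbb E\|z_\sigma-u\|^2+2Y_1\le Y_0+2Y_2+Y/3.$$
It follows that $\mathbb E\|z_\sigma-u\|^2+Y_1\le\frac43Y_0+4Y_2$, which implies the lemma. ∎

### B.2 A substitute for squared distance

Put $q_t=f(z_t)$. The following process plays the role of the squared distance from $z_t$ to $\{f<\ell\}$, truncated at $R^2$.

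**Lemma B.2.** *There are adapted variables $W_t(\ell)\in[0,R^2]$, for $t\le T+1$ and $\ell>0$, that are non-increasing in $\ell$ and have the following properties. Call $\ell$ active at time $t$ if $W_t(\ell)<R^2$.*

*(a) If $f(u)<\ell$, then $W_t(\ell)\le2\|z_t-u\|_u^2$. In particular, $\ell>q_t$ implies $W_t(\ell)=0$ and, for $t\le T$, $W_{t+1}(\ell)\le\nu_t$.*

*(b) If $\ell$ is active, then $q_t\le\ell+G\sqrt{W_t(\ell)}$.*

*(c) If $t\le T$ and $\ell$ is active, then*
$$\mathbb E_tW_{t+1}(\ell)\le W_t(\ell)-\alpha_t(q_t-\ell)_++8\alpha_tb\sqrt{W_t(\ell)}+\nu_t.$$
*If $\ell$ is not active, then $W_{t+1}(\ell)\le W_t(\ell)$.*

*Proof.* For $u\in\mathbb Q^d$, set $W_{T+1}^u=\|z_{T+1}-u\|^2$ and proceed backwards. On the event $\{\|z_t-u\|\le R,\ q_t\ge f(u)\}$, set
$$W_t^u=\max\big\{\|z_t-u\|^2,\ \pi_t^u+\mathbb E_tW_{t+1}^u\big\}.$$
Off this event, set $W_t^u=\|z_t-u\|^2$.

Let $\sigma$ be the first $t\ge k$ with $W_t^u=\|z_t-u\|^2$. Then $W_k^u$ equals the conditional expectation in Lemma B.1, so
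$$\|z_k-u\|^2\le W_k^u\le2\|z_k-u\|_u^2.$$
Define
$$W_t(\ell)=\min\Big\{R^2,\ \inf_{u\in\mathbb Q^d,\ f(u)<\ell}W_t^u\Big\}.$$
Property (a) follows by continuity of $f$ and $H$, and its last sentence by taking $u=z_t$. Property (b) follows from the Lipschitz bound on $f$.

For (c), inactive levels are immediate, and levels $\ell>q_t$ are covered by (a). Let $\ell\le q_t$ be active. Every rational $u$ with $f(u)<\ell$ and $W_t^u<R^2$ satisfies the event above. Hence
$$\mathbb E_tW_{t+1}(\ell)\le W_t^u-\pi_t^u\le W_t^u-\alpha_t(q_t-\ell)+8\alpha_tb\sqrt{W_t^u}+\nu_t.$$
Take the infimum over these $u$. ∎

### B.3 Integration over levels

For $\ell\ge0$, let
$$I_t(\ell)=R^{-2}\int_\ell^\infty W_t(\ell')\,d\ell'.$$
The active levels in $(\ell,q_t]$ form a possibly empty interval ending at $q_t$. Denote its length by $\Delta_t(\ell)$.

We integrate Lemma B.2(c) over $(\ell,q_t]$. By (a), the levels above $q_t$ contribute at most $\nu_t(q_{t+1}-q_t)_+\le\nu_t\alpha_tG_t^2$. With $\Delta=\Delta_t(\ell)$, we obtain
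$$R^2\big(\mathbb E_tI_{t+1}(\ell)-I_t(\ell)\big)\le-\tfrac12\alpha_t\Delta^2+(8\alpha_tbR+\nu_t)\Delta+\nu_t\alpha_tG_t^2.$$
Young's inequality gives
$$\mathbb E_tI_{t+1}(\ell)\le I_t(\ell)-\frac{\alpha_t\Delta_t(\ell)^2}{4R^2}+c_t,\qquad c_t:=\frac{10\alpha_t^3G_t^4}{R^2}+128\alpha_tb^2.\tag{7}$$
Put $B=\sum_{t=1}^Tc_t$. Since $I_1(A)=0$, we have $\mathbb EI_t(A)\le B$ for all $t$.

**Many levels are active.** Let $y_\star$ be the minimizer of $h$ nearest to $\varphi(z_t)$, and let $D_t=\|\varphi(z_t)-y_\star\|/\mu$. Then
$$\min\{q_t,A\}\,D_t\le q_tD.$$
For $q_t\le A$ this is (A2). Otherwise, apply (A2) to $y_\star+(A/q_t)(\varphi(z_t)-y_\star)$, whose nearest minimizer is also $y_\star$.

For each $\lambda\in[0,1]$, Lemma A.1(a) and convexity give a point $u$ with $f(u)\le(1-\lambda)q_t$ and $\|u-z_t\|\le\lambda D_t$. Put $\rho_t=\sqrt{2\kappa}D_t/R$. Lemma B.2(a) yields
$$W_t(\ell)\le R^2\min\{1,\rho_t^2\}\quad(\ell>0),\qquad\Delta_t(0)\ge q_t\min\{1,1/\rho_t\}.\tag{8}$$
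Consequently,
$$I_t(0)-I_t(A)\le\min\{q_t,A\}\min\{1,\rho_t\}\le\frac{\sqrt{2\kappa}\,D}{R}\,\Delta_t(0).$$

**Decay of the integral.** Let $\zeta_t=\mathbb EI_t(0)-B-\sum_{j<t}c_j$, so that $\zeta_t\ge-2B$. The last display, (7) and Jensen's inequality give
$$\zeta_{t+1}\le\zeta_t-\frac{\alpha_t(\zeta_t)_+^2}{8\kappa D^2}.$$
Let $k\le T$ be the largest index with $r_k\ge S/2$. Then $\sum_{t\le k}\alpha_t>S/2$.

Suppose $\zeta_k>2B$. For $t<k$ we have $1/\zeta_{t+1}\ge1/\zeta_t+\alpha_t/(8\kappa D^2)$, and hence $\zeta_k\sum_{t<k}\alpha_t\le8\kappa D^2$. Also $\zeta_k-\zeta_{k+1}\le2\zeta_k$, and hence $\zeta_k\alpha_k\le16\kappa D^2$. Together these give $\zeta_k\le48\kappa D^2/S$. So in every case,
$$\mathbb EI_k(0)\le4B+48\kappa D^2/S.\tag{9}$$

**A bound on $W_k$.** Fix $\ell>0$ and let $\bar w=\max_t\mathbb EW_t(\ell)$. By (8), $W_1(\ell)\le2\kappa D^2$. Lemma B.2(c) and Jensen's inequality give $\bar w\le2\kappa D^2+8bS\sqrt{\bar w}+\sum_t\nu_t$. Therefore
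$$\mathbb EW_k(\ell)\le4\kappa D^2+64b^2S^2+2\sum_t\nu_t.\tag{10}$$

### B.4 The last iterate

For $t\le T$, define
$$\Psi_t(\ell)=\ell+\frac{2W_t(\ell)}{r_t}+I_t(\ell),\qquad\Psi_t=\inf_{\ell\in\mathbb Q_{>0}}\Psi_t(\ell).$$
Letting $\ell\downarrow q_t$ shows that $\Psi_t\le q_t$.

The infimum may be restricted to active levels. To see this, let $\ell_\star$ be their infimum. On inactive levels, $\Psi_t(\ell)$ has the constant value $\ell_\star+2R^2/r_t+I_t(\ell_\star)$. This value is at least $\limsup_{\ell\downarrow\ell_\star}\Psi_t(\ell)$.

Let $t<T$ and let $\ell$ be active and rational. Write $W=W_t(\ell)$ and $\delta=\Psi_t(\ell)-\Psi_t$. Since $\Psi_t\le q_t$, we have $q_t-\ell\ge2W/r_t-\delta$. By Lemma B.2(c) and (7),
$$\begin{aligned}\mathbb E_t\Psi_{t+1}&\le\Psi_t(\ell)+c_t+\frac2{r_{t+1}}\Big[\alpha_t\Big(\frac W{r_t}-(q_t-\ell)+8b\sqrt W\Big)+\nu_t\Big]\\&\le\Psi_t(\ell)+c_t+\frac2{r_{t+1}}\big[\alpha_t(16b^2r_t+\delta)+\nu_t\big].\end{aligned}$$
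Let $\delta\to0$, and use $r_t=r_{t+1}+\alpha_t$ and $b\le G_t$. This gives
$$\mathbb E_t\Psi_{t+1}\le\Psi_t+\frac{36\alpha_t^2G_t^2}{r_{t+1}}+2c_t.$$
At time $T$, Lemma B.2(b) and $r_T=\alpha_T$ give $q_T\le\Psi_T+\alpha_TG^2/8$. Hence
$$\mathbb Eq_T\le\mathbb E\Psi_k+72\,\Omega_T+2B.$$

Finally, $\mathbb E\Psi_k\le\ell+4\,\mathbb EW_k(\ell)/S+\mathbb EI_k(0)$ for every rational $\ell>0$. Insert (9) and (10), and let $\ell\downarrow0$. Since $\sum_t\nu_t/S\le4\Omega_T$ and $b^2S\le B$, we get $\mathbb Eq_T\le C(\kappa\Omega_T+B)$. Substituting the value of $R$ into $B$ proves Theorem 3.3. ∎

## C Analysis of Adam

In this section, $C$ denotes constants depending only on $\beta_1,\beta_2$ and $G/\epsilon$. The iterates of Adam need not satisfy (4). We construct a nearby process that does and that has the same endpoint.

### C.1 The averaged update

Let $u_t=m_t/(1+\sqrt{v_t}/\epsilon)$, so that $\|u_t\|\le G$. Put $a_j=(1-\beta_1)\beta_1^j$ and $a'_j=(1-\beta_2)\beta_2^j$. For independent copies $g^0,g^1,\dots$ of $g(x,s)$, the vector field of Dereich & Jentzen (2024) is, up to sign and normalization,
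$$U(x)=\mathbb E\,\frac{\sum_ja_jg^j}{1+\big(\sum_ja'_j(g^j)^2\big)^{1/2}/\epsilon}.$$

We first record a stability estimate. Consider two gradient histories $(g^j)$ and $(\tilde g^j)$, indexed by lag and bounded by $G$. Form updates $u$ and $\tilde u$ from them using the same weights, either those of (1) or $(a_j,a'_j)$. In both cases, the weights at lag $j$ are at most $\beta^j$. The triangle inequality for weighted $\ell^2$ norms gives
$$\|u-\tilde u\|\le\|m-\tilde m\|+\frac G\epsilon\big\|\sqrt v-\sqrt{\tilde v}\big\|_\infty\le\Big(1+\frac G\epsilon\Big)\sum_j\beta^{j/2}\|g^j-\tilde g^j\|.\tag{11}$$
In particular, $U$ is $CM$-Lipschitz.

The weights of (1) at time $t$ are within $2\beta^t$ of the stationary weights in $\ell^1$. By the first inequality in (11), exchanging these weights changes the update by at most $CG\beta^{t/2}$.

**Lemma C.1.** *Let $\kappa=(1+2G/\epsilon)^2$. There are diagonal matrices $P(x)$ such that*
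$$\kappa^{-1}I\preceq P(x)\preceq I,\qquad\|P(x)-P(x')\|\le\frac{12M}\epsilon\|x-x'\|,\qquad\|U(x)-P(x)\nabla f(x)\|\le\varsigma.$$

*Proof.* Fix a coordinate $i$. Define
$$F_j(y,w)=\frac{\epsilon y}{\epsilon+\rho},\quad\rho=(a'_jy^2+w^2)^{1/2},\qquad w_j=\Big(\sum_{l\ne j}a'_l(g_i^l)^2\Big)^{1/2}.$$
Then $U_i=\sum_ja_j\mathbb EF_j(g_i^j,w_j)$, and $w_j$ is independent of $g^j$. Differentiation gives
$$\partial_yF_j=\frac{\epsilon(\epsilon+w^2/\rho)}{(\epsilon+\rho)^2}\in\Big[\frac{\epsilon^2}{(\epsilon+\rho)^2},\,1\Big],$$
where $w^2/\rho=0$ at $\rho=0$. As functions of $(\sqrt{a'_j}\,y,w)$, the quantities $\rho$ and $w^2/\rho$ are Lipschitz with constants $1$ and $2$. Hence $\partial_yF_j$ is $(4/\epsilon)$-Lipschitz in that pair.

Write $g_i^j=\partial_if(x)+\xi_i^j$. The fundamental theorem of calculus gives
$$U_i=P_{ii}\,\partial_if(x)+\sum_ja_j\mathbb EF_j(\xi_i^j,w_j),\qquad P_{ii}:=\sum_ja_j\,\mathbb E\int_0^1\partial_yF_j\big(\xi_i^j+\lambda\partial_if(x),w_j\big)\,d\lambda.$$
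In this integral $|y|\le2G$ and $w_j^2\le(1-a'_j)G^2$. So $\rho\le2G$ and $P_{ii}\in[\kappa^{-1},1]$. For fixed samples, the two arguments are Lipschitz in $x$ with constants $2M$ and $M$. This proves the Lipschitz bound on $P$.

We bound the remainder in two ways, conditionally on $w_j=w$. First, $F_j(\cdot,w)$ is odd and $1$-Lipschitz, so
$$|\mathbb EF_j(\xi_i,w)|=\tfrac12|\mathbb EF_j(\xi_i,w)-\mathbb EF_j(-\xi_i,w)|\le\mathcal W_1(\xi_i,-\xi_i).$$
Second, Taylor's formula at $0$ and $\mathbb E\xi_i=0$ give $|\mathbb EF_j(\xi_i,w)|\le2\sqrt{1-\beta_2}\,\mathbb E\xi_i^2/\epsilon$. Taking the Euclidean norm over $i$ finishes the proof. ∎

### C.2 Proof of Theorem 3.1

Freeze the run at time $T$: put $\alpha'_j=\alpha_j$ for $j<T$, and put $\alpha'_j=0$ and $x_j=x_T$ for $j\ge T$. Let $\bar\alpha_t=\alpha_tG_t/G$, which bounds $\alpha'_j$ for $t\le j\le t+N$. Define
$$z_t=\mathbb E_t[x_{t+N}]+\Big(\sum_{j=t}^{t+N-1}\alpha'_j\Big)U(x_t).$$
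Then $z_T=x_T$ and $\|z_t-x_t\|\le2NG\bar\alpha_t$. The point $z_1$ is deterministic, and (3) gives $f(z_1)\le A$.

For $t<T$, direct expansion gives
$$z_{t+1}-z_t=-\alpha_tU(z_t)+X_t+E_t,$$
where $X_t=(\mathbb E_{t+1}-\mathbb E_t)x_{t+N+1}$ has conditional mean zero, and
$$E_t=\alpha_t\big(U(z_t)-U(x_t)\big)+\Big(\sum_{j=t+1}^{t+N}\alpha'_j\Big)\big(U(x_{t+1})-U(x_t)\big)-\alpha'_{t+N}\big(\mathbb E_tu_{t+N}-U(x_t)\big).$$

**The remainder.** Since $U$ is $CM$-Lipschitz, the first two terms of $E_t$ have norm at most $CMGN\bar\alpha_t^2$.

The third term is present only if $t+N<T$. To bound it, we modify $u_{t+N}$ in three ways.

1. For $t\le j\le t+N$, replace $g(x_j,s_j)$ by $g(x_t,s_j)$. Each changes by at most $MNG\bar\alpha_t$.
2. Replace all older gradients by independent copies of $g(x_t,s)$, and extend the history with further copies.
3. Pass to the stationary weights.

The modified update has conditional mean $U(x_t)$. By (11) and the estimate following it,
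$$\|\mathbb E_tu_{t+N}-U(x_t)\|\le CMGN\bar\alpha_t+CG\beta^{N/2}.$$
We have $\beta^{N/2}\le4^{-\Lambda}$, while $\bar\alpha_t/\alpha_t$ and $T$ are both at most $2^\Lambda$. Therefore
$$\|E_t\|\le CMG\Lambda\bar\alpha_t^2+CG\alpha_t/T.\tag{12}$$

**The martingale increment.** Change the sample $s_t$ and keep all other samples fixed. The gradient at time $t$ changes by at most $2G$. Up to time $t+N$, both runs stay within $NG\bar\alpha_t$ of $x_t$. So each later gradient in that window changes by at most $2MNG\bar\alpha_t$. By (11) and (3), the point $x_{t+N+1}$ changes by at most
$$C\bar\alpha_t\sum_{l=0}^N\big(G\beta^{l/2}+MNG\bar\alpha_t\big)\le CG\bar\alpha_t.$$
Averaging over the replacement and the future samples gives $\|X_t\|\le CG\bar\alpha_t$. Together with (12) and (3), this yields $\|z_{t+1}-z_t\|\le C\alpha_tG_t$.

**Conclusion.** Take $H=P^{-1}$ and $p_t=\nabla f(z_t)$. Since $f$ is differentiable, $\partial f(z_t)=\{p_t\}$. Lemma C.1 and (12) give
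$$\big\|H(z_t)\mathbb E_t[z_{t+1}-z_t]+\alpha_tp_t\big\|\le\kappa\alpha_t\Big(\varsigma+\frac{CG}T\Big)+C\frac MG\Lambda\alpha_t^2G_t^2.$$
Moreover, $H$ is $(CM/G)$-Lipschitz, and $\varsigma\le2\sup_x(\mathbb E\|\xi(x)\|^2)^{1/2}\le2G$.

Theorem 3.3 therefore applies with $b=\kappa(\varsigma+CG/T)$, with $CG_t$ in place of $G_t$, and with $C(L+M/G)$ in place of $L$. The extra term coming from $b$ is absorbed, because
$$\frac{G^2S}{T^2}\le\frac{G^2\sum_t\alpha_t^2}{S}\le2\Omega_T.$$
Since $z_T=x_T$, Theorem 3.1 follows. ∎

## D Proof of Theorem 4.1

Let $E=\sqrt{\log T/T}$, and take $T$ large. Constants $c,C$ are absolute.

**Small total step size.** Suppose $\sum_{t<T}\alpha_t\le1/E$. Take $f(x)=\frac E2\max\{x,0\}$, $\varphi(x)=x$, $x_1=1$ and $A=f(x_1)$. Then $D=1$ and $x_T\ge1/2$, so the error is at least $E/4$.

Otherwise, let $k$ be the largest index with $\sum_{t=k}^{T-1}\alpha_t>1/E$. The remaining examples start at a minimizer, so (A2) holds with $A=f_\star$ and $D=1$. They return the subgradient $0$ before time $k$. In this section only, write
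$$S=\sum_{t=k}^{T-1}\alpha_t,\qquad Q=\sum_{t=k}^{T-1}\alpha_t^2.$$

**Large sum of squares.** Suppose $Q\ge ES$. Take $\varphi(x)=x$ and $f(x)=\lambda\|x\|$ on $\mathbb R^T$, with $\lambda=\sqrt Q/(2S)\le1/2$. At each time $t\ge k$, add the $t$-th basis vector with a random sign to the minimal-norm subgradient. Then
$$\|x_{t+1}\|\ge(\|x_t\|^2+\alpha_t^2)^{1/2}-\lambda\alpha_t.$$
Induction gives $\|x_T\|\ge\sqrt Q-\lambda S$. Hence $f(x_T)\ge Q/(4S)\ge E/4$.

**Selecting steps in the remaining case.** Now $Q<ES$. This forces $S\le2/E$, since otherwise $\alpha_k>S/2$ and $Q>S^2/4\ge ES$.

Let $n_0=\lceil T^{3/4}\rceil$. The $n_0$ largest steps in $[k,T-1]$ sum to at most $\sqrt{n_0Q}\le\sqrt{n_0}\,ES\le S/2$. Since $\sum_{n\le T}n^{-1/2}\le2\sqrt T$, there is $n>n_0$ for which the $n$-th largest step is at least $S/(4\sqrt{nT})$. So at least $n$ steps have size at least
$$a:=\frac1{4\sqrt{n\log T}}.$$

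Choose an odd $K\in[T^{1/8},2T^{1/8}]$. In time order, form $n'=\lfloor n/K\rfloor$ consecutive groups of $K$ such steps. The groups span disjoint time intervals. For at least half of them, all step sizes in the span sum to at most $2S/n'$. Call these groups *blocks*, and give each block its own copy of $\mathbb R^K$.

**The model.** On each copy, define a skew-symmetric matrix by $\mathsf B_{ii}=0$ and $\mathsf B_{ij}=1/(4[i-j])$. Here $[\cdot]$ is the representative modulo $K$ in $(-K/2,K/2)$. This matrix is circulant, so the classical bound $|\sum_{l=1}^p\sin(l\vartheta)/l|\le2$ gives $\|\mathsf B\|\le1$. Extend $\mathsf B$ block-diagonally.

Fix a smooth compactly supported function $\psi$ on $\mathbb R^2$ with $\psi(r,z)=z$ on $[-1,1]^2$. Let
$$\varphi(v,z)=\big(e^{\psi(\|v\|^2,z)\mathsf B}v,\ z\big).$$
The exponential is orthogonal, so replacing $\psi$ by $-\psi$ gives the inverse map. Both maps have first and second derivatives bounded by absolute constants. Hence (A1) holds with absolute $\mu$ and $L$.

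**The trajectory.** In one block, with standard basis $(\mathbf e_i)$, let $d_i=\mathbf e_i-\mathbf 1/K$ and $v^j=a\sum_{i\le j}d_i$. Then $v^0=v^K=0$ and $\|v^j\|\le a\sqrt K$. Since $\mathsf B\mathbf 1=0$,
$$\langle d_i,\mathsf Bv^{i-1}\rangle=a\chi_i,\qquad\chi_i:=\frac14\sum_{l=1}^{\min\{i-1,K-i\}}\frac1l.$$
Let $Z$ be $a^2\sum_i\chi_i$ times the number of blocks. As $\sum_i\chi_i\asymp K\log K$ and $\chi_i\le(1+\log K)/4$, we have $c\le Z\le1/2$. Put $\lambda=Z/(2S)$.

We prescribe a trajectory $x_t=(v_t,z_t)$ starting at the origin.

- At every step, subtract $\alpha_t\lambda\mathbf 1_{z_t>0}$ from $z$.
- At the $i$-th step of a block, also add $a^2\chi_i$ to $z$, and move that block's component from $v^{i-1}$ to $v^i$.

Then $\|v_t\|<1$, $|z_t|\le1/2$ and $z_T\ge Z/2$. Within the span of one block, $z$ varies by at most $2K/n$.

**The loss.** Let $w_t=e^{z_t\mathsf B}v_t$. If $t$ is the $i$-th step of a block, define
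$$\ell_t(w)=-\frac a{\alpha_t}\big\langle e^{z_t\mathsf B}d_i,\,w-w_t\big\rangle.$$
Set
$$h(w,z)=\lambda\max\{z,0\}+\max\Big\{0,\max_t\ell_t(w)\Big\}.$$
This function is convex, nonnegative and $2$-Lipschitz.

We claim that $\ell_t(w_s)\le0$ for all $s$. Let $v^j$, with $0\le j<K$, be the component of $v_s$ in the block of $t$. With $\delta=z_s-z_t$, the claim reads
$$\langle d_i,e^{\delta\mathsf B}v^j-v^{i-1}\rangle\ge0.$$
For $j=0$, the left side equals $a(i-1)/K$. For $j\ge1$, the time $s$ lies in the span of the block, so $|\delta|\le2K/n\le K^{-3/2}$. There are three cases.

- If $j\ne i-1$, then $\langle d_i,v^j-v^{i-1}\rangle\ge a/K$. The rotation changes this by at most $|\delta|a\sqrt K\le a/K$.
- If $j=i-1$ and $i<K$, then $s\le t$ and no block step occurs in $[s,t)$. Hence $\delta\ge0$. Since $\chi_i\ge1/4$, the left side is at least $a\delta/4-a\sqrt K\delta^2/2\ge0$.
- If $j=i-1$ and $i=K$, then $v^j=-ad_K$. The claim follows from the Cauchy–Schwarz inequality.

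So the inner maximum with $0$ vanishes along the whole trajectory, and the origin minimizes $f$. At a block step, $(\nabla\ell_t,\lambda\mathbf 1_{z_t>0})$ is a subgradient of $h$ at $\varphi(x_t)$. Multiplying by $\nabla\varphi(x_t)^\top$ gives
$$\Big(-\frac a{\alpha_t}d_i,\ \lambda\mathbf 1_{z_t>0}-\frac{a^2\chi_i}{\alpha_t}\Big)\in\partial f(x_t).$$
At every other step, $(0,\lambda\mathbf 1_{z_t>0})\in\partial f(x_t)$. With these subgradients, SGD follows the prescribed trajectory. Finally,
$$f(x_T)-f_\star=\lambda z_T\ge\frac{Z^2}{4S}\ge cE.\qquad∎$$
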